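# When is identification enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A choice experiment identifies a model of utility if the answers to all its questions determine the subject's utility function. We ask when this guarantees that some estimator converges to that function as answers accumulate. We consider monetary Anscombe–Aumann acts, and models defined by shape and regularity restrictions on the Bernoulli index. The guarantee holds if and only if the model is σ-compact. It therefore holds for Lipschitz and for real analytic utilities, and fails for continuous, for concave, and for infinitely differentiable ones. For continuous increasing utilities, we give an explicit identifying experiment in which every estimator fails for a generic subject. The characterization extends to noisy choice.

## 1. Introduction

An identification argument shows that different utility functions produce different behavior. It is usually offered as a reason to believe that utility can be learned from data. Chambers, Echenique and Lambert (2023), henceforth CEL, dispute this inference. They observe that a representation may be unique while the utilities fitted to growing datasets converge to the wrong limit. They then give sufficient conditions for convergence in choice among monetary acts.

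Their counterexample exhibits a bad estimator, which can be repaired by normalizing utility differently. It leaves open the possibility that a sufficiently careful analyst can always recover an identified utility. We show that she cannot, and we determine the models in which she can.

We use CEL's setting and their normalization. A subject evaluates state-contingent monetary lotteries with a Bernoulli index and an aggregator, as in subjective expected utility or variational preferences. He faces a sequence of binary choices. The experiment is identifying if the whole sequence of answers determines his preference, and with it his representation.

Our first result (Theorem 1) is an explicit experiment that identifies every continuous increasing index, and in which *every* estimator fails for a topologically generic subject. In the worst case, no estimator learns the utility of the middle prize more accurately than a guess made without data.

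Our main result (Theorem 2) is a characterization. If the model is compact, then every estimator that fits the data converges, in every identifying experiment. If it is a countable union of compact sets, then some estimator converges. These two facts follow from familiar arguments. Our contribution is that both conditions are necessary. In particular, neither risk aversion nor infinite differentiability closes the gap between identification and recovery, while Lipschitz continuity with an unknown constant does (Corollary 1).

We then allow for mistakes and for adaptive questioning (Theorem 3). Finally, we examine which features of the experiment are responsible for the failure (Propositions 1 and 2).

**Related literature.** Besides CEL, the closest papers in economics are Mas-Colell (1978) and Chambers, Echenique and Lambert (2018, 2021). They give conditions under which rationalizing preferences converge. The negative examples in the latter papers concern particular sequences of estimates. Ours concern all estimators at once.

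Statisticians have long distinguished identifiability from consistent estimability; see Le Cam and Schwartz (1960), and the discussions in Evans and Stark (2002) and Maclaren and Nicholson (2019). The use of compactness and σ-compactness to obtain consistency belongs to this tradition, and we claim no novelty for it. Kelly (1996) develops the connection between learning in the limit and the Borel hierarchy.

The closest mathematical precedent is the theory of ill-posed problems. Vinokurov (1971) related the existence of a convergent method to the inverse map being of the first Baire class. For linear problems in separable Banach spaces, the criterion is that the measurements generate a norming subspace of the dual (Petunin and Plichko, 1980). Total subspaces that are not norming exist exactly when the space is not quasi-reflexive (Davis and Lindenstrauss, 1972). The iterated limit in Theorem 1 adapts the classical example of such a subspace, which goes back to Mazurkiewicz (1930).

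That theory assumes real-valued observations and an unknown that ranges over a whole Banach space. Here the observations are ordinal and the unknown is monotone. The distinction changes the answer: for risk-averse subjects, identification is enough with real-valued measurements (Proposition 1), but not with binary choices (Corollary 1).

## 2. The Question

Suppose that an analyst has a model and a list of available choice problems. The list need not be of her own design. She has proved that no two members of the model would make the same choices. Does she need to check anything else about the list before concluding that utility can be estimated?

She might hope for two conclusions. The stronger is that any way of fitting the model to the first $k$ choices converges to the truth as $k\to\infty$. The weaker is that some way of processing those choices converges. The weaker conclusion asks for very little: no rate, no uniformity across subjects, and no bound on computation.

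We want to know for which models each conclusion follows from identification alone. This differs from asking whether a good experiment exists, which CEL answer affirmatively in their Theorem 5 and Corollary 1.

## 3. The Model

### 3.1. Basic definitions and notation

Prizes lie in $[0,1]$, and $S$ is a finite nonempty set of states. An *act* is a function $f:S\to\Delta([0,1])$. We identify lotteries with constant acts. A lottery is *rational* if it has finite support, rational prizes and rational probabilities. Let $D=\mathbf Q\cap[0,1]$.

Let $U$ be the set of continuous, weakly increasing $u:[0,1]\to[0,1]$ with $u(0)=0$ and $u(1)=1$. An *aggregator* is a continuous, weakly increasing $H:[0,1]^S\to[0,1]$ with $H(t,\dots,t)=t$. A pair $\theta=(u,H)$ evaluates acts by
$$V_\theta(f)=H\Big(\big(\textstyle\int u\,df(s)\big)_{s\in S}\Big).$$
These are CEL's aggregative representations. The preference determines $\theta$, because $f$ is indifferent to the lottery that pays $1$ with probability $V_\theta(f)$ and $0$ otherwise.

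Indices and aggregators carry the sup norm, under which $U$ is complete. A set is *σ-compact* if it is a countable union of compact sets. A property holds for *generic* $u$ if it fails only on a meager subset of $U$, that is, on a countable union of nowhere dense sets.

### 3.2. Models and experiments

Fix a nonempty compact set $\mathcal H$ of aggregators. It could be the set of all subjective expected utility, max-min, Choquet, or variational aggregators, since each of these is a closed family of 1-Lipschitz functions. Expected utility under risk is the case $|S|=1$.

A *model* is a nonempty set of indices of the form
$$\mathcal U=\mathcal C\cap L,$$
where $\mathcal C\subseteq U$ is closed and convex, and $L$ is a Borel linear subspace of $C[0,1]$. The set $\mathcal C$ expresses shape restrictions, such as risk aversion, prudence, or a bound on absolute risk aversion. The space $L$ expresses regularity, such as differentiability. The subject's parameter lies in $\mathcal U\times\mathcal H$.

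An *experiment* is a sequence of *problems*, each a pair of acts. A parameter *rationalizes* a collection of choices if it ranks each chosen act weakly above the rejected one. The experiment *identifies* $\mathcal U$ if no complete sequence of choices is rationalized by two distinct members of $\mathcal U\times\mathcal H$. Equivalently, any two distinct members have opposite strict preferences in some problem.

An *estimator* maps the first $k$ choices to a pair $(\hat u_k,\hat H_k)\in U\times\mathcal H$, for each $k$. It *recovers* $\mathcal U$ if its estimates converge to $\theta$ whenever $\theta\in\mathcal U\times\mathcal H$ rationalizes the whole sequence of choices. It is *rationalizing* if it returns a member of $\mathcal U\times\mathcal H$ that rationalizes the first $k$ choices whenever one exists.

The aggregator is easy to isolate. For $\xi\in D^S$ and $r\in D$, offer the act that pays $1$ with probability $\xi_s$ in state $s$ against the lottery that pays $1$ with probability $r$. Both pay $0$ otherwise. We call these the *calibration problems*. Each compares $H(\xi)$ with $r$, so together they distinguish any two aggregators and reveal nothing about $u$.

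### 3.3. An identified utility that cannot be recovered

Let $z_k=4^{-k}$. Define $A_k=[z_k/2,z_k]$ for $k\ge0$ and $B_k=(z_k,2z_k]$ for $k\ge1$. These intervals cover $(0,1]$. The experiment $\Sigma^*$ consists of the calibration problems and the following, in any order.

(i) For $k\ge0$, rational $x$ in the interior of $A_k$, and rational $r\in(0,1)$: the sure prize $x$, against the lottery that pays $z_k$ with probability $r$ and $z_k/2$ otherwise.

(ii) For $k\ge1$, rational $x\in B_k$, and rational $r>0$: the lottery on $(\frac12,x,0)$ with probabilities proportional to $(1,2^k,r)$, against the lottery on $(z_k,1)$ with probabilities proportional to $(2^k+1,r)$.

A problem of type (ii) compares $r$ with
$$J_{k,x}(u)=u(\tfrac12)-u(z_k)+2^k\big(u(x)-u(z_k)\big).$$
The utility of the middle prize is therefore identified by the formula
$$u(\tfrac12)=\lim_{k\to\infty}\ \lim_{x\downarrow z_k}J_{k,x}(u).\tag{1}$$
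For definiteness, suppose that an indifferent subject picks the first act listed.

**Theorem 1.** *The experiment $\Sigma^*$ identifies $U$. Nevertheless, for every estimator and every $H\in\mathcal H$:*

1. *For generic $u\in U$, the estimates $\hat u_k(\frac12)$ do not converge to $u(\frac12)$.*
2. *For every $\gamma<\frac12$, there is $u\in U$ with $\limsup_k|\hat u_k(\frac12)-u(\frac12)|>\gamma$.*

The constant guess $\frac12$ never errs by more than $\frac12$, so the second statement is sharp. Preferences cannot be recovered either. By CEL's Theorem 2, closed convergence of the estimated preferences would imply $\hat u_k\to u$.

Consider a subject whose utility rises by $\varepsilon$ on $A_m$, for a large $m$. On any finite set of problems, he can be imitated by a subject who lacks that rise, and has instead a steep rise of about $2^{-k}\varepsilon$ just above each $z_k$ with $k>m$. These steep rises are negligible in the sup norm, but the two subjects differ by about $\varepsilon$ at the prize $\frac12$.

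A Bayesian analyst would not anticipate any difficulty. For fixed $H$, the choice sequence is an injective Borel function of $u$. By the martingale argument of Doob (1949), her posterior mean converges to $u$ almost surely under her prior. Theorem 1 says that the set on which she succeeds is meager. Freedman (1965) found a similar contrast for Bayes estimates in a problem where other estimators are consistent.

### 3.4. A characterization

**Theorem 2.** *Let $\mathcal U$ be a model.*

1. *Every rationalizing estimator recovers $\mathcal U$ in every identifying experiment if and only if $\mathcal U$ is compact.*
2. *Every identifying experiment admits an estimator that recovers $\mathcal U$ if and only if $\mathcal U$ is σ-compact.*

When $\mathcal U$ is an increasing union of compact sets, it suffices to choose a rationalization from the first set that contains one.

For the converse in the second statement, we construct a family of convex sets of utilities, indexed by a Cantor set. Each contains exactly one member of the model. The experiment asks every question on which no member of these sets is indifferent, and we show that this is enough for identification. For a subject in one of the sets, the data reveal the index of his set continuously. But his position within the set is a nowhere continuous function of the index, like the indicator of the rationals. Such a function is not a limit of continuous estimates.

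The argument uses the convex and linear structure in our definition of a model. We make no claim of necessity for arbitrary sets of indices.

**Corollary 1.** *Let $\mathcal C$ be either $U$ or the set of concave members of $U$, and let $\mathcal U=\mathcal C\cap L$.*

1. *Every identifying experiment permits recovery if $L$ consists of the Hölder continuous functions, the functions with a Lipschitz derivative of a given order $\ell\ge0$, or the real analytic functions on $[0,1]$.*
2. *Some identifying experiment does not permit recovery if $L=C^\ell[0,1]$, for any $\ell\in\{0,1,2,\dots,\infty\}$.*

The answer thus alternates as we pass from continuous to Lipschitz to continuously differentiable utilities, and onward. This is possible because a smaller model is identified by more experiments.

## 4. Recovery from noisy choices

We now let the subject make mistakes. Under *random sampling*, in each round problem $i$ is drawn with a known probability $\lambda_i>0$. The subject picks a strictly better act with probability at least $\Theta>\frac12$, where $\Theta$ is unknown. His behavior when indifferent is arbitrary, and rounds are independent. As in CEL, the probability of a mistake may depend on the problem.

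For the negative results we give the analyst more power. A *procedure* selects problems from the experiment one at a time, and announces an estimate after each answer. It may randomize, repeat problems, and react to earlier answers. A subject *of accuracy* $\Theta\in(\frac12,1]$ reports any indifference truthfully. Otherwise he picks the better act with probability exactly $\Theta$, independently across rounds. The procedure may depend on $\Theta$.

**Theorem 3.** *Let $\mathcal U$ be a model.*

1. *If $\mathcal U$ is σ-compact, then for every identifying experiment there are estimates that converge almost surely to the true parameter under random sampling.*
2. *If $\mathcal U$ is not σ-compact, there is an identifying experiment in which, whatever the accuracy, no procedure converges in probability for every parameter.*
3. *In $\Sigma^*$, for any accuracy and any $H\in\mathcal H$, every procedure fails to converge in probability for generic $u\in U$.*

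## 5. The design of the experiment

In this section $|S|=1$. A *valuation experiment* is given by a sequence of pairs $(p_i,q_i)$ of rational lotteries. Its problems compare $\int u\,d(p_i-q_i)$ with $r$, for every $i$ and every rational $r$. Each such comparison can be posed as a binary choice (see Section 6). In the limit, the analyst observes a sequence of real-valued linear measurements of $u$.

**Proposition 1.** *Let $\mathcal U$ be the set of concave members of $U$. Every valuation experiment that identifies $\mathcal U$ admits an estimator that recovers $\mathcal U$.*

So the failure for risk-averse subjects in Corollary 1 is due to the ordinal nature of choice data.

CEL make two assumptions on their experiments: the alternatives used are dense, and every pair of them is offered. Neither assumption by itself, added to identification, ensures recovery.

**Proposition 2.** *Suppose that the model $\mathcal U$ is not σ-compact. An identifying experiment in which no estimator recovers $\mathcal U$ can be chosen to have either one of the following properties.*

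1. *For given $u_0\in\mathcal U$ and $\varepsilon>0$, it includes every pair of rational lotteries whose expected utilities under $u_0$ differ by more than $\varepsilon$.*
2. *It consists of all pairs from a countable set of lotteries.*

## 6. Proofs

We identify a continuous function with its restriction to $D$, and so regard $L$ as a subspace of $\mathbf R^D$, with the product topology. Let $K$ be the closure of $\mathcal U$ in $\mathbf R^D$. It is compact, convex and metrizable. Its members are weakly increasing, with $v(0)=0$ and $v(1)=1$.

A *test* is a continuous linear functional on $\mathbf R^D$, that is, a finite sum $g(v)=\sum_x a_xv(x)$. Constants are tests on $K$, because $v(1)=1$. Because $v(0)=0$, we may adjust $a_0$ to make the coefficients sum to zero. Taking positive and negative parts, we see that a test with rational coefficients is, on $K$, a positive multiple of $v\mapsto\int v\,d(p-q)$ for some rational lotteries $p,q$.

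### 6.1. Lemmas

**Lemma 1.** *The product and sup norm topologies agree on $U$. Moreover, $\mathcal U=K\cap L$, and $\mathcal U$ is an analytic subset of $K$.*

*Proof.* If members of $U$ converge on $D$ to a continuous function, they converge uniformly: take a finite rational grid on which the limit has small increments, and use monotonicity. This proves the first claim. It also shows that $K\cap L\subseteq\mathcal C$, since $\mathcal C$ is closed. Finally, $\mathcal U$ is the image of a Borel subset of $C[0,1]$ under the continuous restriction map. ∎

**Lemma 2.** *Consider an identifying experiment, and suppose that $\mathcal U\times\mathcal H$ is the union of compact sets $M_1\subseteq M_2\subseteq\cdots$. For each $n$, take choices from the first $k_n$ problems that are rationalized by a fixed $\theta\in\mathcal U\times\mathcal H$, where $k_n\to\infty$. Let $\theta_n$ be a rationalization of these choices from the first $M_m$ that contains one. Then $\theta_n\to\theta$.*

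*Proof.* If $\theta\in M_m$, then every $\theta_n$ lies in the compact set $M_m$. Suppose that a subsequence converges to $\theta'\ne\theta$. In some problem, $\theta$ and $\theta'$ have opposite strict preferences. By continuity, so do $\theta$ and $\theta_n$ far along the subsequence. They cannot then rationalize the same choice from that problem, a contradiction. ∎

Our negative results use experiments made up of the calibration problems and a sequence of lottery problems $(p_i,q_i)$. For such an experiment, let $d(u)\in\{-1,0,1\}^{\mathbf N}$ list the signs of $\int u\,d(p_i-q_i)$. We give this space the product topology.

**Lemma 3.** *Fix such an experiment, an aggregator, an accuracy, a procedure and a prize $x_0$. There are continuous functions $\varphi_n:\{-1,0,1\}^{\mathbf N}\to[0,1]$ such that $\mathbf E\,\hat u_n(x_0)=\varphi_n(d(u))$ when the subject's index is $u$.*

*Proof.* Any sign sequence $d$ defines a subject who answers according to $d$ with the given accuracy. Let $\varphi_n(d)$ be the expected estimate for that subject. Suppose that $d^j\to d$. Fix the procedure's randomization and the set of rounds in which a strict preference would be misreported. Under $d$, the first $n$ rounds involve finitely many problems, so they unfold identically under $d^j$ for large $j$. Dominated convergence gives $\varphi_n(d^j)\to\varphi_n(d)$. ∎

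An estimator defines a procedure that asks the problems in order, with accuracy one, and treats indifference as a choice of the first act. So Lemma 3 covers estimators.

The next lemma constructs identifying experiments.

**Lemma 4.** *Let $T$ be a singleton or a Cantor set. Let $\Gamma\subseteq T\times K$ be compact, with convex sections $F_t$, and let $F=\bigcup_tF_t$. Suppose that:*

*(a) each $F_t$ contains exactly one member $u_t$ of $\mathcal U$;*

*(b) for every continuous $\psi:T\to\mathbf R$ and every $\varepsilon>0$, some test $h$ satisfies $|h(z)-\psi(t)|<\varepsilon$ for all $(t,z)\in\Gamma$.*

*Consider the experiment consisting of the calibration problems and all pairs $(p,q)$ of rational lotteries for which $v\mapsto\int v\,d(p-q)$ has no zero on $F$. It identifies $\mathcal U$. All members of $F_t$ give the same strict answers to its lottery problems, and $t\mapsto d(u_t)$ is continuous.*

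*Proof.* Call a test *safe* if it has no zero on $F$. By convexity, a safe test $g$ has constant sign on each $F_t$. The sets of $t$ with positive and negative sign are the projections of the compact sets $\Gamma\cap\{g\ge0\}$ and $\Gamma\cap\{g\le0\}$. They are closed and complementary, so the sign is continuous in $t$.

It remains to prove identification. We first claim that *for each $u\in K\setminus F$, some safe test $g_0$ vanishes at $u$.*

Let $\hat F$ be the set of barycenters $\int z\,d\pi(t,z)$ of probability measures $\pi$ on $\Gamma$. It is compact and convex, and contains $F$. If $u\notin\hat F$, the separation theorem gives a test $h$ with $h(u)<\min_Fh$. Take $g_0=h-h(u)$.

Otherwise, $u$ is the barycenter of some $\pi$. The marginal of $\pi$ on $T$ is not a point mass, since $u$ would then belong to some $F_t$. So a closed and open set $T_0\subseteq T$ has marginal probability $\beta\in(0,1)$. Apply (b) with $\psi=\mathbf 1_{T_0}-\beta$ and $\varepsilon=\min\{\beta,1-\beta\}/3$. Since $\int\psi\,d\pi=0$, the resulting test satisfies $|h(u)|\le\varepsilon$. Then $g_0=h-h(u)$ is within $2\varepsilon$ of $\psi$ on $\Gamma$, whereas $|\psi|\ge3\varepsilon$. Hence $g_0$ is safe, which proves the claim.

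Now take distinct $u,u'\in\mathcal U$. We find a safe test with opposite strict signs at $u$ and $u'$.

If both lie in $F$, then (a) gives $u=u_t$ and $u'=u_{t'}$ with $t\ne t'$. Apply (b), with $\varepsilon=1$, to a continuous $\psi:T\to\{-1,1\}$ that separates $t$ from $t'$.

Otherwise, say $u\notin F$, and take $g_0$ from the claim. If $g_0(u')\neq0$, use $g_0-\eta g_0(u')$. If $g_0(u')=0$, use $g_0+\eta h$, where $h$ is any test with $h(u)>0>h(u')$. For small $\eta>0$ the signs are opposite, and the test is safe because $F$ is compact.

Both properties survive small changes in the finitely many coefficients of the test. So we may take the coefficients to be rational. The lottery problems thus distinguish any two indices, and the calibration problems distinguish any two aggregators. ∎

We shall use the following theorem of Kechris, Louveau and Woodin (1987), which extends a theorem of Hurewicz. See Kechris (1995, Theorem 21.22).

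> Let $X$ be Polish, $A\subseteq X$ analytic, and $B\subseteq X$ any set disjoint from $A$. If no $F_\sigma$ set contains $A$ and misses $B$, then there is a Cantor set $P\subseteq A\cup B$ such that $P\cap B$ is countable and dense in $P$.

The last step of the next proof is modeled on the usual construction of Kronecker sets (Rudin, 1962, Chapter 5).

**Lemma 5.** *If $\mathcal U$ is not σ-compact, there is a Cantor set $Y\subseteq K$ such that:*

*(a) $Y\setminus L$ is countable and dense in $Y$;*

*(b) no nontrivial nonnegative linear combination of members of $Y\setminus L$ lies in $L$;*

*(c) every continuous function on $Y$ is a uniform limit of tests.*

*Proof.* Choose a linearly ordered algebraic basis of the quotient space $\mathbf R^D/L$. Partition $K\setminus L$ into $K_+$ and $K_-$, according to the sign of the first nonzero coordinate of a vector's equivalence class. A nontrivial nonnegative combination of members of $K_+$ again has a positive first nonzero coordinate, so it is not in $L$. The corresponding statement holds for $K_-$.

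Suppose that some $F_\sigma$ subset of $K$ contained $\mathcal U$ and missed $K_+$, and that another contained $\mathcal U$ and missed $K_-$. Their intersection would be $\mathcal U$, which would then be σ-compact. So, by Lemma 1, the quoted theorem applies with $A=\mathcal U$ and with $B$ equal to one of $K_+$ and $K_-$. It gives a Cantor set $P$ satisfying (a) and (b).

For every nonempty closed and open $P'\subseteq P$, the set $P'\setminus L$ has infinite-dimensional span. Indeed, suppose that it lay in a finite-dimensional subspace $E$. Finite-dimensional subspaces are closed, so $P'\subseteq E$ by density. The closed subspace $E\cap L$ would then contain $P'\cap L$, which is dense in $P'$ because its complement is countable. Thus $P'\subseteq L$, contradicting (a).

We now select a point $y_\tau\in P\setminus L$ and a closed and open neighborhood $P_\tau$ of it in $P$, for each finite binary string $\tau$. Start with $P_\varnothing=P$ and any $y_\varnothing\in P\setminus L$. Given the strings $\tau$ of length $n-1$, set $y_{\tau0}=y_\tau$. Choose the points $y_{\tau1}\in P_\tau\setminus L$ one at a time, each outside the span of all points already chosen.

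The $2^n$ points of level $n$ are linearly independent, so there are tests $h_\sigma$ with $h_\sigma(y_{\sigma'})=\mathbf 1_{\sigma=\sigma'}$ for strings $\sigma,\sigma'$ of length $n$. Choose the neighborhoods of level $n$ to be disjoint, contained in those of their parents, of diameter at most $2^{-n}$, and so small that
$$|h_\sigma-\mathbf 1_{\sigma=\sigma'}|\le4^{-n}\quad\text{on }P_{\sigma'}.$$

Let $Y=\bigcap_n\bigcup_{|\sigma|=n}P_\sigma$. It is a Cantor set in which the points $y_\sigma$ are dense, so (a) and (b) hold. For a continuous $\psi$ on $Y$, consider the test $\sum_{|\sigma|=n}\psi(y_\sigma)h_\sigma$. On $Y$, it differs from $\psi$ by at most $2^{-n}\|\psi\|$ plus the largest oscillation of $\psi$ on a set of diameter $2^{-n}$. This proves (c). ∎

The last lemma concerns the experiment $\Sigma^*$.

**Lemma 6.** *Let $w\in U$ be strictly increasing, $0<\varepsilon<1-w(\frac12)$, and $\delta>0$. There is a nonempty open $O'\subseteq U$ such that, for every $u\in O'$:*

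*(a) $\|u-w\|<\varepsilon+\delta$ and $u(\frac12)>w(\frac12)+\varepsilon-\delta$;*

*(b) for any finite set of problems of types (i) and (ii), there is $v\in U$ with $\|v-w\|<\delta$ such that $d(v)$ and $d(u)$ agree on those problems.*

*Proof.* View each $u\in U$ as the distribution function of an atomless probability. Write $u[I]$ for the mass of an interval $I$. When $u[A_k]>0$, write $u^{(k)}$ for the distribution function conditional on $A_k$.

Choose $m\ge1$ with $2^{-m}<\delta/2$, and set
$$w'=w+\varepsilon\big(w^{(m)}-w^{(0)}\big),\qquad \Psi(u)=u-\varepsilon\big(u^{(m)}-u^{(0)}\big).$$
Then $w'\in U$, $w'[A_m]>\varepsilon$, $w'[A_0]>0$, and $\|w'-w\|=w'(\frac12)-w(\frac12)=\varepsilon$. The map $\Psi$ is continuous near $w'$, and $\Psi(w')=w$. Let $O'$ be a ball around $w'$, of radius less than $\delta$, on which
$$u[A_m]>\varepsilon,\qquad u[A_0]>0,\qquad \|\Psi(u)-w\|<\delta/2.$$
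Then (a) holds.

Fix $u\in O'$ and a finite set of problems. For $k>m$, choose $x_k\in B_k$ no larger than the prize $x$ in any of the given type (ii) problems with index $k$. Let $\kappa_k$ be the uniform distribution function on $[z_k,x_k]$. Define $\alpha_k$ for $k>m$ recursively by
$$\sum_{i=m+1}^k\alpha_i+2^k\alpha_k=\varepsilon.\tag{2}$$
By induction, $0<\alpha_k<2^{-k}\varepsilon$, so $\alpha=\sum_{k>m}\alpha_k\le2^{-m}\varepsilon$. Set
$$v=u-\varepsilon u^{(m)}+(\varepsilon-\alpha)u^{(0)}+\sum_{k>m}\alpha_k\kappa_k.$$
This is the distribution function of an atomless probability, so $v\in U$. Also $\|v-\Psi(u)\|\le\alpha<\delta/2$, and hence $\|v-w\|<\delta$.

On each $A_k$, the measure of $v$ is a positive multiple of that of $u$. So the answers to all problems of type (i) agree.

Consider one of the given problems of type (ii). If $k\le m$, the two measures coincide on $[z_k,\frac12]$, so $J_{k,x}(v)=J_{k,x}(u)$. If $k>m$, then (2) gives
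$$J_{k,x}(v)-J_{k,x}(u)=-\varepsilon+\sum_{i=m+1}^k\alpha_i+2^k\alpha_k=0.$$
So these answers agree as well. ∎

### 6.2. Proof of Theorem 1

Suppose that $u,u'\in U$ have opposite strict preferences in no lottery problem. The numbers $J_{k,x}$ are nonnegative, so the problems of type (ii) give $J_{k,x}(u)=J_{k,x}(u')$ for all $k$ and all rational $x\in B_k$. By (1), $u(\frac12)=u'(\frac12)$. The inner limit in (1) then gives $u(z_k)=u'(z_k)$. It follows that $u=u'$ on every $B_k$, and hence at both endpoints of every $A_k$.

If $u$ and $u'$ differed at a rational point inside $A_k$, they would have opposite strict preferences in a problem of type (i). So $u=u'$. Together with the calibration problems, this proves identification.

Now fix $H$, take the functions $\varphi_n$ of Lemma 3 with $x_0=\frac12$, and define the Borel function
$$e(u)=\limsup_n|\varphi_n(d(u))-u(\tfrac12)|.$$
Let $G$ be the set of indices that are indifferent in no lottery problem. Indifference in a given problem is the zero set of a continuous affine function that does not vanish identically on the convex set $U$. Such a set is closed and nowhere dense, so $U\setminus G$ is meager.

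*Claim.* Let $0<2\gamma<\varepsilon$, and let $\Omega\subseteq U$ be a nonempty open set on which $u(\frac12)<1-\varepsilon$. Then the set of $u$ within distance $2\varepsilon$ of $\Omega$ for which $e(u)>\gamma$ is not meager.

Suppose that it is meager, and choose $\gamma'\in(\gamma,\varepsilon/2)$. The sets
$$R_N=\{u\in U:|\varphi_n(d(u))-u(\tfrac12)|\le\gamma'\text{ for all }n\ge N\}$$
cover all but a meager subset of $\Omega$. By the Baire category theorem, some $R_N$ is dense in an open ball $O\subseteq\Omega$. Shrinking the ball, we may assume that its center $w$ is strictly increasing and its radius is $\delta<\varepsilon/2-\gamma'$. Take $O'$ from Lemma 6.

Let $u\in O'\cap G$. On any finite set of lottery problems, some $v\in O$ gives the same answers as $u$. These answers are strict, so a nearby member of $O\cap R_N$ gives them too. Thus $d(u)$ lies in the closure of $d(O\cap R_N)$. By continuity,
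$$\varphi_n(d(u))\le w(\tfrac12)+\delta+\gamma'\quad\text{for all }n\ge N.$$
Lemma 6(a) now yields $e(u)\ge\varepsilon-2\delta-\gamma'>\gamma$. But $O'\cap G$ is not meager, and lies within $2\varepsilon$ of $\Omega$. This contradiction proves the claim.

Every nonempty open subset of $U$ contains the $2\varepsilon$-neighborhood of a set $\Omega$ as in the claim, for some small $\varepsilon$. So the Borel set $\{e>0\}$ is nonmeager in every nonempty open set. By the Baire property, its complement is meager, which is the first statement. For the second, we may assume $\gamma>0$. Apply the claim with $\varepsilon\in(2\gamma,1)$ and $\Omega=\{u:u(\frac12)<1-\varepsilon\}$. ∎

### 6.3. Proof of Theorem 2

Both sufficiency claims follow from Lemma 2. In the compact case, take every $M_m$ to be $\mathcal U\times\mathcal H$.

*Necessity of compactness.* If $\mathcal U$ is not compact, Lemma 1 gives a point $\rho\in K\setminus L$. Fix $(u,H)\in\mathcal U\times\mathcal H$. The segment $F=[u,\rho]$ meets $L$ only at $u$. So Lemma 4, with $T$ a singleton, gives an identifying experiment in which $u$ and $\rho$ give the same strict answers to all lottery problems.

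Members of $\mathcal U$ close enough to $\rho$ share any finite number of these answers. Hence there are $v_k\in\mathcal U$, converging to $\rho$ in $K$, such that $(v_k,H)$ rationalizes the first $k$ choices of $(u,H)$. A rationalizing estimator that returns these values does not recover $\mathcal U$.

*Necessity of σ-compactness.* Suppose that $\mathcal U$ is not σ-compact, and take $Y$ from Lemma 5. By Lemma 1, $Y\cap L\subseteq\mathcal U$. Both $Y\cap L$ and $Y\setminus L$ are dense in $Y$.

Fix $\rho\in Y\setminus L$. There are a prize $x_0\in D$ and a nonempty closed and open subset of $Y$ on which $y(x_0)\ne\rho(x_0)$. Split this subset into two nonempty closed and open sets $T$ and $Z$. The set $Z\cap L$ has countable complement in $Z$, so it contains a Cantor set $T'$. Let $c:T\to T'$ be a homeomorphism.

Enumerate $T\setminus L$ without repetition as $t_1,t_2,\dots$. Choose $\rho_m\in(Y\cap L)\setminus Z$ with $\rho_m\to\rho$. Define
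$$F_t=\tfrac12c(t)+\tfrac12\operatorname{conv}W_t,\qquad
W_t=\begin{cases}\{t,\rho\}&\text{if }t\in T\cap L,\\ \{t_m,\rho,\rho_m\}&\text{if }t=t_m.\end{cases}$$
We check the hypotheses of Lemma 4 for $\Gamma=\{(t,z):z\in F_t\}$.

First, $\Gamma$ is closed, and hence compact. Consider a sequence in $\Gamma$ converging to $(t,z)$. If its first coordinate equals $t$ infinitely often, then $z\in F_t$. Otherwise each $t_m$ occurs only finitely often as a first coordinate. Since $\rho_m\to\rho$, we then have $z\in\frac12c(t)+\frac12[t,\rho]\subseteq F_t$.

Second, we verify (a). Recall that $c(t)$ and $\rho_m$ lie in $L$. If $t\in L$, a point of $F_t$ lies in $L$ exactly when the weight on $\rho$ is zero. If $t=t_m$, Lemma 5(b) shows that it lies in $L$ exactly when the weights on $t_m$ and $\rho$ are both zero. So the unique member of $\mathcal U$ in $F_t$ is
$$u_t=\begin{cases}\frac12c(t)+\frac12t&\text{if }t\in T\cap L,\\ \frac12c(t_m)+\frac12\rho_m&\text{if }t=t_m.\end{cases}$$

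Third, we verify (b). Given a continuous $\psi$ on $T$, Tietze's theorem provides a continuous function on $Y$ that equals $2\psi\circ c^{-1}$ on $T'$ and zero on $Y\setminus Z$. By Lemma 5(c), some test $h$ approximates it to within less than $\varepsilon$. Since $W_t\subseteq Y\setminus Z$, linearity gives $|h(z)-\psi(t)|<\varepsilon$ for all $z\in F_t$.

Lemma 4 now gives an identifying experiment in which $t\mapsto d(u_t)$ is continuous. Fix $H\in\mathcal H$. If an estimator recovered $\mathcal U$, then Lemma 3 would give
$$u_t(x_0)=\lim_n\varphi_n(d(u_t))\quad\text{for all }t\in T.\tag{3}$$
By Baire's theorem, a pointwise limit of continuous real functions on a compact metric space has a point of continuity.

But $t\mapsto u_t(x_0)$ has none. Approach any $t\in T$ through the dense set $T\cap L$, and the values tend to $\frac12c(t)(x_0)+\frac12t(x_0)$. Approach it through distinct members of the dense set $T\setminus L$, and they tend to $\frac12c(t)(x_0)+\frac12\rho(x_0)$. The two limits differ, by the choice of $T$. So (3) is impossible. ∎

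### 6.4. Proof of Corollary 1

By the Arzelà–Ascoli theorem, each space in the first statement is a countable union of compact subsets of $C[0,1]$. For Hölder functions, bound the sup norm and the Hölder constant of exponent $1/m$ by $m$. For functions with a Lipschitz $\ell$th derivative, bound the $C^\ell$ norm and that Lipschitz constant by $m$. For analytic functions, bound the $j$th derivative by $m^{j+1}j!$ for all $j\ge0$. Intersecting with the closed set $\mathcal C$ shows that $\mathcal U$ is σ-compact.

Now let $L=C^\ell[0,1]$. With its usual topology, $L$ is Polish and injects continuously into $C[0,1]$, so it is a Borel subspace. The set $\mathcal U$ is closed in $L$.

Suppose that $\mathcal U$ is a countable union of sup norm compact sets. These are closed in $L$, so by the Baire category theorem one of them, $M$, contains a set of the form
$$\{v\in\mathcal U:\|v-u\|_{C^j}<\varepsilon\},\qquad u\in\mathcal U.$$
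Here $j=\ell$ if $\ell$ is finite, and otherwise $j$ is some positive integer.

There are smooth concave $v_n\in U$, bounded in $C^j$, that converge pointwise to a function $v\notin C^j$. For $j=0$, take $v_n(x)=1-(1-x)^n$. For $j\ge1$, mollify $x-\frac1{2j}(x-\frac12)_+^j$ and normalize. For a fixed small $s>0$, all the functions $(1-s)u+sv_n$ lie in $M$. By compactness, so does $(1-s)u+sv$. But this function is not in $L$, a contradiction.

Both statements now follow from Theorem 2. ∎

### 6.5. Proof of Theorem 3

For the first statement, let $k_n$ be the largest $k\ge 0$ such that $\lambda_i\ge n^{-1/4}$ for all $i\le k$. Then $k_n\to\infty$ and $k_n\le n^{1/4}$. After $n$ rounds, record the majority choice in each of the first $k_n$ problems, breaking ties arbitrarily. Apply the rule of Lemma 2 to these choices, and return any parameter if they have no rationalization.

Fix a problem $i\le k_n$ in which the subject has a strict preference. Score a round as $1$ if $i$ is drawn and answered correctly, $-1$ if it is drawn and answered incorrectly, and $0$ otherwise. The scores are independent, with means at least $(2\Theta-1)n^{-1/4}$. By Hoeffding's inequality and a union bound, the true parameter fails to rationalize the recorded choices with probability at most
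$$n^{1/4}\exp\big(-(2\Theta-1)^2\sqrt n/2\big).$$
These bounds are summable. The Borel–Cantelli lemma and Lemma 2 give almost sure convergence.

For the other statements, note that estimates are bounded. Convergence in probability at $u$ therefore implies $\varphi_n(d(u))\to u(x_0)$, with $\varphi_n$ as in Lemma 3. The arguments in Sections 6.2 and 6.3 used only the continuity of the functions $\varphi_n$, so they apply to every procedure and every accuracy. ∎

### 6.6. Proof of Proposition 1

Let $\chi=\mathbf 1_{x>0}$. Every $v\in K$ is concave and increasing, so it has the form $(1-s)u+s\chi$, with $u\in\mathcal U$ and $s=v(0+)$.

For $u\in\mathcal U$, let $F(u)$ be the set of $v\in K$ that give the same measurements $\int v\,d(p_i-q_i)$ as $u$. All limit points of rationalizations of the choices of $u$ lie in $F(u)$. If $F(u)=\{u\}$ for all $u$, then every rationalizing estimator converges, by Lemma 1.

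Otherwise, fix $u_0\in\mathcal U$ and $v_0\in F(u_0)\setminus\{u_0\}$. Identification implies $v_0(0+)>0$, so $v_0(x_0)>u_0(x_0)$ at some small rational $x_0$.

Take any $u\in\mathcal U$ and $v\in F(u)\setminus\{u\}$. Again $v(0+)>0$, so there is $\alpha\in(0,1)$ with $\alpha v(0+)=(1-\alpha)v_0(0+)$. The functions
$$\alpha v+(1-\alpha)u_0\qquad\text{and}\qquad\alpha u+(1-\alpha)v_0$$
have the same measurements and the same jump $s<1$ at zero. Subtracting $s\chi$ and dividing by $1-s$ gives two members of $\mathcal U$ with the same measurements. By identification they are equal. Thus $\alpha(v-u)=(1-\alpha)(v_0-u_0)$, and so $v(x_0)>u(x_0)$.

Among the members of $\mathcal U$ that rationalize the first $k$ choices, select one whose value at $x_0$ is within $1/k$ of the infimum. Any limit point $v$ of these estimates lies in $F(u)$ and satisfies $v(x_0)\le u(x_0)$. So $v=u$, and the estimates converge uniformly by Lemma 1. ∎

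### 6.7. Proof of Proposition 2

For the first property, replace each $F_t$ in Section 6.3 with $(1-s)u_0+sF_t$, where $s\in(0,1)$ and $s/(1-s)<\varepsilon$. The hypotheses of Lemma 4 still hold, since $u_0\in L$ and constants are tests. The function $t\mapsto u_t(x_0)$ remains nowhere continuous. A test $g(v)=\int v\,d(p-q)$ is bounded by one in absolute value on $K$. If $|g(u_0)|>\varepsilon$, it therefore has no zero on the new sets, and $(p,q)$ belongs to the experiment.

For the second property, list the lottery problems from Section 6.3 as $(p_i,q_i)$, $i\ge1$. Writing $\delta_x$ for the sure prize $x$, let
$$p_i'=4^{-i}p_i+4^{-i}\delta_1+(1-2\cdot4^{-i})\delta_0,$$
and define $q_i'$ likewise. Offer all pairs of these lotteries.

The pair $(p_i',q_i')$ has the same answer as $(p_i,q_i)$, so the new experiment is identifying. Both lotteries have expected utility in $[4^{-i},2\cdot4^{-i}]$, and these intervals are disjoint. Hence every other pair has a strict answer that does not depend on $u$. The map $t\mapsto d(u_t)$ is still continuous, and (3) is again impossible. ∎

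## References

Chambers, C. P., F. Echenique, and N. S. Lambert (2018): "Preference Identification," arXiv:1807.11585.

Chambers, C. P., F. Echenique, and N. S. Lambert (2021): "Recovering Preferences from Finite Data," *Econometrica*, 89, 1633–1664.

Chambers, C. P., F. Echenique, and N. S. Lambert (2023): "Recovering Utility," arXiv:2301.11492.

Davis, W. J., and J. Lindenstrauss (1972): "On Total Nonnorming Subspaces," *Proceedings of the American Mathematical Society*, 31, 109–111.

Doob, J. L. (1949): "Application of the Theory of Martingales," in *Le Calcul des Probabilités et ses Applications*, CNRS, 23–27.

Evans, S. N., and P. B. Stark (2002): "Inverse Problems as Statistics," *Inverse Problems*, 18, R55–R97.

Freedman, D. A. (1965): "On the Asymptotic Behavior of Bayes Estimates in the Discrete Case II," *Annals of Mathematical Statistics*, 36, 454–456.

Kechris, A. S. (1995): *Classical Descriptive Set Theory*, Springer.

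Kechris, A. S., A. Louveau, and W. H. Woodin (1987): "The Structure of σ-Ideals of Compact Sets," *Transactions of the American Mathematical Society*, 301, 263–288.

Kelly, K. T. (1996): *The Logic of Reliable Inquiry*, Oxford University Press.

Le Cam, L., and L. Schwartz (1960): "A Necessary and Sufficient Condition for the Existence of Consistent Estimates," *Annals of Mathematical Statistics*, 31, 140–150.

Maclaren, O. J., and R. Nicholson (2019): "What Can Be Estimated? Identifiability, Estimability, Causal Inference and Ill-Posed Inverse Problems," arXiv:1904.02826.

Mas-Colell, A. (1978): "On Revealed Preference Analysis," *Review of Economic Studies*, 45, 121–131.

Mazurkiewicz, S. (1930): "Sur la dérivée faible d'un ensemble de fonctionnelles linéaires," *Studia Mathematica*, 2, 68–71.

Petunin, Yu. I., and A. N. Plichko (1980): *The Theory of Characteristics of Subspaces and Its Applications* (in Russian), Vishcha Shkola.

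Rudin, W. (1962): *Fourier Analysis on Groups*, Interscience.

Vinokurov, V. A. (1971): "On the Notion of Regularizability of Discontinuous Mappings" (in Russian), *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, 11.
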